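\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,graphicx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\bc}{\mathbf c}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal Rates for Learning Green's Functions\\ Through Kernel Decomposition}
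\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel decomposition writes the Dirichlet solution operator of an elliptic equation as a known volume potential minus a corrector, and learns only the corrector. For analytic coefficients and boundaries in $\bbR^d$, Chen, Du, Ren and Zhou bounded the uniform error on $H^s$ sources by $N^{-(s+2-d/2)/(d-1)}$ plus an output projection error, where $N$ is the number of training pairs. With the same decomposition we obtain $N^{-(s+3/2)/(d-1)}$, which is smaller by a factor $N^{-1/2}$, and we need only bounded measurable coefficients and a Lipschitz boundary. On rougher domains the rate is determined by the dimension of the boundary. The surrogate combines $N$ Gaussian training pairs through a convex fit on the boundary, and it is stable under noise. We prove that, for each operator, no $N$-dimensional corrector has a better rate, and that no linear one improves on the earlier exponent. For smooth coefficients, a Laplace parametrix of fixed order attains the new rate. For analytic coefficients and sources, the total error decays exponentially in $N^{1/(d-1)}$, also on domains with corners.
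\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Consider, on a bounded domain $\Omega\subset\bbR^d$ with $d\ge2$, the problem
\begin{equation}\label{EQ:Diff}
 \cL u:=-\nabla\cdot(\gamma\nabla u)+\sigma u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\gamma$ is uniformly elliptic and $\sigma\ge0$. We write $T:f\mapsto u\in H_0^1(\Omega)$ for the solution operator, whose kernel is the Green's function. The aim is to approximate $T$ from $N$ source-solution pairs, with the error measured in $L^\infty(\Omega)$ uniformly over a ball of $H^s(\Omega)$.

Existing guarantees for this task are of two kinds. Multiscale methods exploit low-rank or sparse structure at every scale~\cite{BoTo,BoHaTo,ScOw,ChSa}. By designing the sources and cutting each solution into many local pieces, those of~\cite{BoHaTo,ScOw} reach accuracy $\eps$ from a polylogarithmic number of pairs, while the rank of what they learn grows like a power of $1/\eps$. Methods of the second kind fit one global finite-dimensional model~\cite{HuOr}, possibly after subtracting a known singular part~\cite{LiYiZh,CDRZ}. For these, the question is how fast the error decays with the dimension of the model. This is the question studied here.

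Our starting point is the work of Chen, Du, Ren and Zhou~\cite{CDRZ}. If $T_\Phi$ is the volume potential of a fundamental solution of $\cL$, then
\begin{equation}\label{EQ:Split}
 T=T_\Phi-W,
\end{equation}
where the corrector $Wf$ is the $\cL$-harmonic extension of the known trace $T_\Phi f|_{\partial\Omega}$. They approximate $W$ by interpolation in reproducing kernel Hilbert spaces (RKHSs). For analytic $\gamma$, $\sigma$ and $\partial\Omega$, and $s>d/2$, their main estimate~\cite[Corollary~4.7]{CDRZ} bounds the error by $Ch_X^{s+2-d/2}$ plus an output projection error. Here $h_X$ is the fill distance of the boundary nodes. Each node costs one training pair~\cite[Proposition~3.4]{CDRZ}, so the bound is at best of order
\begin{equation}\label{EQ:Old Rate}
 N^{-(s+2-d/2)/(d-1)}.
\end{equation}
With an explicit parametrix in place of $T_\Phi$, their input bound reverts to $N^{-(s-d/2)/d}$, whatever the order of the parametrix. Their exponential estimate concerns the output term only, and assumes exponential decay of the output power function. They leave open the analysis of domains with corners and of the estimation error.

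We keep the decomposition~\eqref{EQ:Split} and change the fit. The training sources are drawn from the Gaussian process whose covariance is the kernel of $H^s(\Omega)$. For a new source, the training correctors are combined so as to minimize the maximum of the boundary residual. Our main result, Theorem~\ref{THM:Main}, gives on a Lipschitz domain, with probability at least $1-2e^{-N/64}$,
\begin{equation}\label{EQ:New Rate}
 \sup_{\|f\|_{H^s(\Omega)}\le1}\|Tf-\wh T_Nf\|_{L^\infty(\Omega)}
 \le CN^{-(s+3/2)/(d-1)}+2\delta ,
\end{equation}
where $\delta$ is the noise level of the training solutions. The exponent exceeds that of~\eqref{EQ:Old Rate} by $1/2$, and the coefficients need only be bounded and measurable. Theorem~\ref{THM:Lower} shows, for each such operator and domain, that this rate is optimal among correctors with values in an $N$-dimensional space. It also shows that a linear corrector of rank $N$ cannot beat~\eqref{EQ:Old Rate}, so the fit has to be nonlinear. Theorem~\ref{THM:Analytic} gives an exponential bound on the total error for analytic data, and Theorem~\ref{THM:Parametrix} obtains~\eqref{EQ:New Rate} with the parametrix of~\cite{CDRZ}.

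Several ingredients are borrowed. The gap of $N^{1/2}$ between linear and Kolmogorov widths of Sobolev balls in $L^\infty$ is due to Kashin~\cite{Kashin}; see~\cite{Steinwart} for RKHSs and~\cite{Kunsch} for its Monte Carlo counterpart. When everything is smooth, Kashin's theorem and the trace theorem already imply that some $N$-dimensional space has the rate in~\eqref{EQ:New Rate}. Our probabilistic step is a version of the estimates for random sections of convex bodies~\cite{MePaTo,HiPrSo}, in the dual form known as a quotient property~\cite{Wojtaszczyk}. The entropy bound follows the multiscale treatment of convex hulls in~\cite{CaKyPa,SiXu}. Minimizing a boundary residual and invoking the maximum principle is classical~\cite{Collatz}, and random solutions serve as bases for Hilbert-norm approximation in~\cite{BuSm,BoTo}.

The main new difficulty is that, for rough coefficients or boundaries, $T_\Phi f$ need not lie in $H^{s+2}(\Omega)$. Its trace may be only H\"older continuous, however smooth $f$ is. Regularity of this trace underlies~\cite{CDRZ}, and spectral asymptotics for operators like $W$ also rest on some smoothness~\cite{Grubb}. We replace it with a multiscale expansion of the trace (Theorem~\ref{THM:Structure}). The expansion uses the interior compressibility of $\cL$-harmonic functions~\cite{BeHa,BaLi} and the idea, familiar from~\cite{Maier}, that a smooth source can yield high-order rates for a rough operator. The lower bounds come from a separate capacity argument.

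Section~\ref{SEC:Prelim} collects standard tools. Section~\ref{SEC:Learning} defines the surrogate and bounds its error in terms of entropy numbers. Section~\ref{SEC:Elliptic} proves the rates and their optimality for the exact decomposition, and Section~\ref{SEC:Computable} treats the parametrix. Section~\ref{SEC:Concl} discusses the scope of the results.

\section{Preliminaries}
\label{SEC:Prelim}

Fix an open ball $B\supset\overline\Omega$. Assumptions (A-i)--(A-iii) below are in force throughout. Assumption (A-iv) is used only for lower bounds.
\begin{itemize}[leftmargin=4em,itemsep=2pt]
\item[\bf(A-i)] On $B$, $\gamma$ is a measurable symmetric matrix field with eigenvalues in $[\gamma_0,\gamma_1]\subset(0,\infty)$, and $0\le\sigma\in L^\infty(B)$.
\item[\bf(A-ii)] $T_\Phi:L^2(B)\to H^1(B)$ is a bounded linear operator with $\cL T_\Phi f=f$ in $B$. Sources given on $\Omega$ are extended by zero before $T_\Phi$ is applied.
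\item[\bf(A-iii)] For some $D\in[d-1,d]$ and all $j\ge0$, at most $C2^{jD}$ half-open dyadic cubes of side $2^{-j}$ meet $\partial\Omega$.
\item[\bf(A-iv)] There is $c_0>0$ with the following properties for $0<\rho\le c_0$. The boundary contains at least $c_0\rho^{-D}$ points at mutual distance at least $2\rho$. For each $x\in\partial\Omega$, both $B(x,\rho)\cap\Omega$ and $B(x,\rho)\setminus\Omega$ contain a ball of radius $c_0\rho$.
\end{itemize}
Assumption (A-ii) covers the free-space potential of~\cite{CDRZ}, as well as the Dirichlet solution operator of $B$. Every bounded domain satisfies (A-iii) with $D=d$. Lipschitz domains satisfy (A-iii) and (A-iv) with $D=d-1$, and the Koch snowflake does so with $D=\log4/\log3$.

The space $H^s(\Omega)$ consists of restrictions from $H^s(\bbR^d)$, with the quotient norm. For $s>d/2$ it is the RKHS of a Mat\'ern kernel. We set
\begin{equation}\label{EQ:Exponents}
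 \alpha:=s+2-\frac d2,\qquad r:=\frac\alpha D+\frac12 .
\end{equation}
If $D=d-1$, then $r=(s+3/2)/(d-1)$. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Elliptic estimates}

For an open set $U\subset B$, let $T_U$ be the Dirichlet solution operator of $\cL$ on $U$. Let $B_\rho\subset B$ be a ball of radius $\rho$, and let $\vartheta B_\rho$ be its concentric dilate. Take $p\ge2$ with $p>d/2$, and $0<\vartheta<1$. We use the following facts from~\cite[Theorems~8.16--8.18 and~8.24]{GiTr}, with constants independent of the ball. First, $T:L^p(\Omega)\to L^\infty(\Omega)$ is bounded, and
\begin{equation}\label{EQ:Global Bound}
 \|T_{B_\rho}g\|_{L^\infty(B_\rho)}\le C\rho^{2-d/p}\|g\|_{L^p(B_\rho)} .
\end{equation}
Second, a weak solution of $\cL u=g$ in $B_\rho$ is locally H\"older continuous with some exponent $\zeta>0$, and
\begin{equation}\label{EQ:Local Bound}
 \|u\|_{L^\infty(\vartheta B_\rho)}+\rho^\zeta[u]_{C^\zeta(\vartheta B_\rho)}
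 \le C\bigl(\rho^{-d/2}\|u\|_{L^2(B_\rho)}+\rho^{2-d/p}\|g\|_{L^p(B_\rho)}\bigr).
\end{equation}
Third, if $u\ge0$ and $\cL u\ge0$ in $4B_\rho\subset B$, then
\begin{equation}\label{EQ:Harnack}
 \rho^{-d}\int_{B_\rho}u\,dx\le C\inf_{B_\rho}u .
\end{equation}

We also need the Bramble--Hilbert lemma~\cite{DuSc}. Let $s\ge0$, and let $p\in[2,\infty]$ be such that $H^s$ embeds in $L^p$. If $\pi$ is the $L^2(B_\rho)$-projection onto polynomials of degree at most $\lfloor s\rfloor$, then
\begin{equation}\label{EQ:BH}
 \|f-\pi f\|_{L^p(B_\rho)}\le C\rho^{s-d/2+d/p}\|f\|_{H^s(\bbR^d)} .
\end{equation}

The maximum principle holds in the following form with no condition on $\partial\Omega$. Here $\tau:=T1$.

\begin{lemma}\label{LEM:Max}
Let $v\in H^1(\Omega)\cap C(\overline\Omega)$ satisfy $\cL v=f+g$, with $f\in L^2(\Omega)$ and $g\in L^\infty(\Omega)$. Then
\[
 \|v-Tf\|_{L^\infty(\Omega)}\le\max_{\partial\Omega}|v|+\|\tau\|_{L^\infty(\Omega)}\|g\|_{L^\infty(\Omega)} .
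\]
\end{lemma}
\begin{proof}
Put $w=v-T(f+g)$ and take $t>\max_{\partial\Omega}|v|$. Then $(v-t)_+$ has compact support in $\Omega$, and $0\le(w-t)_+\le|w-v|+(v-t)_+$. Hence $(w-t)_+\in H_0^1(\Omega)$. Testing $\cL w=0$ with this function gives $w\le t$. In the same way $w\ge-t$. Finally, $|Tg|\le\|g\|_{L^\infty}\tau$ by the weak maximum principle.
\end{proof}

\subsection{Entropy numbers and Gaussian matrices}

For a bounded subset $\cK$ of a Hilbert space, $\eps_n(\cK)$ denotes the infimum of all $\eps$ such that $2^n$ closed balls of radius $\eps$ cover $\cK$. The next lemma is Maurey's sampling argument.

\begin{lemma}\label{LEM:Maurey}
Let $0<\theta<2$ and $t>0$. The absolutely convex hull of at most $M$ vectors in the unit ball of a Hilbert space can be covered by at most $\exp(C_\theta Mt^{-\theta})$ balls of radius $tM^{-1/2}$.
\end{lemma}
\begin{proof}
If $t\ge M^{1/2}$, one ball suffices. If $1\le t<M^{1/2}$, put $k=\lceil M/t^2\rceil\le2M/t^2$. A point of the hull is the mean of a random vector that takes the given vectors and their negatives as values. By the variance formula, it is within $k^{-1/2}$ of an average of $k$ such values. There are at most $\binom{2M+k-1}{k}\le(e(1+2t^2))^k$ averages, and $t^{-2}\log(e(1+2t^2))\le C_\theta t^{-\theta}$. If $t<1$, start from the cover for $t=1$. Within the span of the vectors, each of its balls is covered by $(3/t)^M$ balls of radius $tM^{-1/2}$, and $\log(3/t)\le C_\theta t^{-\theta}$.
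\end{proof}

If $\Xi$ is an $N\times k$ standard Gaussian matrix with $k\le N$, and $\xi$ is a standard Gaussian vector in $\bbR^N$, then for $t>0$
\begin{equation}\label{EQ:Gauss}
 \mathbb P\bigl(s_{\min}(\Xi)<\sqrt N-\sqrt k-t\bigr)\le e^{-t^2/2},\qquad
 \mathbb P\bigl(|\xi|>\sqrt N+t\bigr)\le e^{-t^2/2}.
\end{equation}
The first bound is~\cite[Theorem~II.13]{DaSz}, and the second is Gaussian concentration.

\section{Learning the corrector from Gaussian sources}
\label{SEC:Learning}

We first treat a general known part $Q$, so that one argument serves both the exact potential and the parametrix.

\subsection{The setup}
\label{SUBSEC:Setup}

The sources are defined on an open set $\Omega'$ with $\Omega\subset\Omega'\subset B$, and $T$ acts on their restrictions to $\Omega$. They belong to an RKHS $\cH$ on $\Omega'$ with a bounded continuous kernel $K$. Given an orthonormal basis $(e_k)$ of $\cH$ and independent standard Gaussian variables $\xi_{\ell k}$, the training data are
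\begin{equation}\label{EQ:Data}
 f_\ell=\sum_k\xi_{\ell k}e_k,\qquad u_\ell=Tf_\ell+\eta_\ell,\qquad
 \|\eta_\ell\|_{L^\infty(\Omega)}\le\delta,\qquad 1\le\ell\le N .
\end{equation}
Thus the $f_\ell$ are independent Gaussian fields with covariance $K$. The errors $\eta_\ell$ are otherwise arbitrary. Fix $d<p<\infty$. Since $\sum_ke_k(x)^2=K(x,x)$ is bounded, the series converges in $L^p(\Omega')$ in $p$-th mean. Its terms are independent, so it also converges there almost surely.

A \emph{known part} is a bounded linear operator $Q:L^p(\Omega')\to H^1(\Omega)\cap C(\overline\Omega)$ whose defect $\cF f:=(\cL Qf-f)|_\Omega$ is bounded from $L^p(\Omega')$ to $C(\overline\Omega)$. By~\eqref{EQ:Local Bound}, $T_\Phi$ is a known part with $\cF=0$. The \emph{residual} of $Q$ is
\[
 \Lambda f:=(Qf|_{\partial\Omega},\,\cF f)\in C(S),
\]
where $S$ is the disjoint union of $\partial\Omega$ and $\overline\Omega$. When $\cF=0$ we take $S=\partial\Omega$. Lemma~\ref{LEM:Max} gives
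\begin{equation}\label{EQ:Residual Bound}
 \|(Q-T)f\|_{L^\infty(\Omega)}\le C_\tau\|\Lambda f\|_{C(S)},\qquad C_\tau:=1+\|\tau\|_{L^\infty(\Omega)}.
\end{equation}

\medskip
\noindent\textbf{Reduced learning problem:}\ \ Form $h_\ell:=\Lambda f_\ell$ and $w_\ell:=Qf_\ell-u_\ell$. For a source with $\|f\|_\cH\le R$, let $\bc=\bc(f)\in\bbR^N$ be the solution of least norm of the convex problem
\begin{equation}\label{EQ:Fit}
 \min\Bigl\{\Bigl\|\Lambda f-\sum_{\ell=1}^Nc_\ell h_\ell\Bigr\|_{C(S)}:\ |\bc|\le\frac{2R}{\sqrt N}\Bigr\},
\end{equation}
and set
\begin{equation}\label{EQ:Surrogate}
 \wh T_Nf:=Qf-\sum_{\ell=1}^Nc_\ell w_\ell .
\end{equation}

The coefficients depend only on $Q$ and the sources. In particular, the prediction at a point uses the training solutions only at that point.

\subsection{The general error bounds}

For $x\in S$, define $k_x\in\cH$ by $\langle f,k_x\rangle=(\Lambda f)(x)$. Let $\cK$ be the closed absolutely convex hull of $\{k_x:x\in S\}$. Its support function is $\|\Lambda f\|_{C(S)}$, so $\cK$ contains $\Lambda^*\mu$ for every $\mu$ in the unit ball of $C(S)^*$.

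\begin{proposition}\label{PROP:General}
Let $N\ge64$ and $n=\lfloor N/64\rfloor$. Let $P_V$ be the orthogonal projection onto a fixed subspace $V\subset\cH$ of dimension at most $n$. Put $\cK'=(\Id-P_V)\cK$ and suppose that
\[
 \cE_N:=\sum_{k\ge0}2^{k/2}\eps_{2^kn}(\cK')<\infty .
\]
Then, with probability at least $1-2e^{-N/64}$, for all $R>0$ and all $f$ with $\|f\|_\cH\le R$, the minimum in~\eqref{EQ:Fit} is at most $37R\,\cE_N$, and
\[
 \|Tf-\wh T_Nf\|_{L^\infty(\Omega)}\le37\,C_\tau R\,\cE_N+2R\delta .
\]
\end{proposition}
\begin{proof}
Define $\Xi v:=\bigl(\sum_k\xi_{\ell k}\langle v,e_k\rangle\bigr)_{\ell=1}^N$. Almost surely these series converge uniformly on $\cK$, because $\sum_k\xi_{\ell k}\Lambda e_k$ converges in $C(S)$. They also converge uniformly on bounded subsets of $V$. Thus $\Xi$ is linear on $V+\operatorname{span}\cK$ and continuous on $\cK'$, and $\Xi\Lambda^*\mu=(\mu(h_\ell))_\ell$. On each fixed finite-dimensional subspace, $\Xi$ is a standard Gaussian matrix.

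Put $\rho_k=3\eps_{2^kn}(\cK')$, and choose deterministic $\rho_k$-nets $\cN_k\subset\cK'$ with at most $2^{2^kn}$ points. Consider the two properties
\begin{align}
 |\Xi y|&\ge\tfrac12\sqrt N\,\|y\| &&\text{for all }y\in V+\bbR v_0,\ v_0\in\cN_0,\label{EQ:Event 1}\\
 |\Xi(v-\tilde v)|&\le2^{1+k/2}\sqrt N\,\|v-\tilde v\| &&\text{for all }v\in\cN_k,\ \tilde v\in\cN_{k-1},\ k\ge1.\label{EQ:Event 2}
\end{align}
Since $n+1\le N/16$, the first bound in~\eqref{EQ:Gauss} with $t=\sqrt N/4$ shows that~\eqref{EQ:Event 1} fails with probability at most $2^ne^{-N/32}\le e^{-N/64}$. The second bound with $t=2^{k/2}\sqrt N$ shows that~\eqref{EQ:Event 2} fails with probability at most
\[
 \sum_{k\ge1}2^{2^{k+1}n}e^{-2^kN/2}\le\sum_{k\ge1}e^{-2^kN/4}\le e^{-N/64}.
\]

Assume that both properties hold. Given $v\in\cK$, let $v'=v-P_Vv$, and let $v_k\in\cN_k$ be nearest to $v'$. Then $v_k\to v'$ and $\|v_k-v_{k-1}\|\le2\rho_{k-1}$. Summing~\eqref{EQ:Event 2} gives $|\Xi(v'-v_0)|\le12\sqrt{2N}\,\cE_N$. Now apply~\eqref{EQ:Event 1} to $y=P_Vv+v_0=v-(v'-v_0)$:
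\[
 \|v\|\le\|y\|+\rho_0\le\frac2{\sqrt N}|\Xi v|+(24\sqrt2+3)\,\cE_N .
\]
By homogeneity, every $\mu\in C(S)^*$ and every $f$ with $\|f\|_\cH\le R$ satisfy
\[
 \mu(\Lambda f)\le R\|\Lambda^*\mu\|\le\frac{2R}{\sqrt N}\,\bigl|(\mu(h_\ell))_\ell\bigr|+37R\,\cE_N\|\mu\| .
\]
The right-hand side is the support function of the closed convex set
\[
 \Bigl\{\sum_\ell c_\ell h_\ell+g:\ |\bc|\le2R/\sqrt N,\ \|g\|_{C(S)}\le37R\,\cE_N\Bigr\}.
\]
By the Hahn--Banach theorem this set contains $\Lambda f$, which is the first claim. For the second, write
\begin{equation}\label{EQ:Error Identity}
 \wh T_Nf-Tf=(Q-T)\Bigl(f-\sum_\ell c_\ell f_\ell\Bigr)+\sum_\ell c_\ell\eta_\ell ,
\end{equation}
and use~\eqref{EQ:Residual Bound} together with $\sum_\ell|c_\ell|\le\sqrt N|\bc|\le2R$.
\end{proof}

We estimate the entropy numbers through the following property, which takes the place of smoothness.

\begin{definition}\label{DEF:Expansion}
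Let $a,b>0$. A bounded linear map $\Lambda:\cH\to C(S)$ has an \emph{expansion of type $(a,b)$} if there are sets $\cD_{j,i}$, $j\ge0$, $i\ge1$, each consisting of at most $C2^{jb}$ vectors in the unit ball of $\cH$, such that for every $x\in S$
\[
 k_x=\sum_{j,i}\lambda_{j,i}(x)\,v_{j,i}(x),\qquad v_{j,i}(x)\in\cD_{j,i},\qquad
 |\lambda_{j,i}(x)|\le C_\beta2^{-ja}i^{-\beta}\quad\text{for every }\beta>0 .
\]
\end{definition}

\begin{proposition}\label{PROP:Entropy}
Suppose that $\Lambda$ has an expansion of type $(a,b)$. Then, for all $n\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\eps_n(\cK)\le Cn^{-a/b-1/2}$;
\item all the $k_x$ lie within $Cn^{-a/b}$ of one subspace of dimension at most $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $\nu=a+b/2$ and choose
\[
 0<\theta_-<\frac b{\nu+a/2},\qquad \frac b{\nu-a/2}<\theta_+<2,\qquad \beta=2+\frac2{\theta_-}.
\]
This is possible because $\nu-a/2>b/2$. Let $\cK_{j,i}$ be $C_\beta2^{-ja}i^{-\beta}$ times the absolutely convex hull of $\cD_{j,i}$. The Minkowski sum of these sets is compact, convex and symmetric, and contains every $k_x$. Hence it contains $\cK$.

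Fix an integer $J\ge0$ and cover $\cK_{j,i}$ by balls of radius $2^{-J\nu-a|j-J|/2}i^{-2}$. These radii sum to at most $C2^{-J\nu}$. We apply Lemma~\ref{LEM:Maurey} with $M\asymp2^{jb}$ and $t\asymp2^{(j-J)\nu-a|j-J|/2}i^{\beta-2}$, using $\theta_-$ for $j\le J$ and $\theta_+$ for $j>J$. The logarithm of the number of balls needed is at most
\[
 C2^{Jb}\,i^{-2}\times
 \begin{cases}
 2^{-(J-j)\,(b-\theta_-(\nu+a/2))},&j\le J,\\
 2^{-(j-J)\,(\theta_+(\nu-a/2)-b)},&j>J.
 \end{cases}
\]
The sum over $j$ and $i$ is at most $C2^{Jb}$. In particular, all but finitely many of the sets need only one ball. Adding the centers, we cover $\cK$ by $\exp(C2^{Jb})$ balls of radius $C2^{-J\nu}$. Choosing $2^{Jb}\asymp n$ proves (i).

(ii) Take the span of the sets $\cD_{j,i}$ with $j\le J$ and $i\le2^{(J-j)b/2}$. Its dimension is at most $C2^{Jb}$. If $b(\beta-1)/2>a$, the omitted terms of the expansion have total norm at most
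\[
 C\sum_{j>J}2^{-ja}+C\sum_{j\le J}2^{-ja}\,2^{-(J-j)b(\beta-1)/2}\le C2^{-Ja}.
\]
Again we choose $2^{Jb}\asymp n$.
\end{proof}

\section{Kernel decomposition for rough elliptic PDE}
\label{SEC:Elliptic}

In this section $Q=T_\Phi$, so that $\Lambda f=T_\Phi f|_{\partial\Omega}$. Except in Theorem~\ref{THM:Analytic}, we take $\Omega'=\Omega$ and $\cH=H^s(\Omega)$.

\subsection{The multiscale structure of the boundary trace}

For a ball $B_\rho\subset B$, let $\cV(B_\rho)$ be the space of $w\in L^2(B_\rho)\cap H^1_{\rm loc}(B_\rho)$ with $\cL w=0$, normed by $\rho^{-d/2}\|w\|_{L^2(B_\rho)}$. By Caccioppoli's inequality it is a Hilbert space. The following lemma is a weak form of the compression estimates of~\cite{BeHa,BaLi}.

\begin{lemma}\label{LEM:Compression}
Let $0<\vartheta<1$. There is a finite or infinite orthonormal sequence $(\omega_i)$ in $\cV(B_\rho)$ such that, for all $w\in\cV(B_\rho)$, $x\in\vartheta B_\rho$ and $\beta>0$,
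\[
 w(x)=\sum_i\langle w,\omega_i\rangle\,\omega_i(x),\qquad|\omega_i(x)|\le C_\beta\,i^{-\beta}.
\]
The constants do not depend on the ball.
\end{lemma}
\begin{proof}
Rescale so that $\rho=1$, and fix $\vartheta<\vartheta'<1$. For any $k$, the restriction map $\cV(B_1)\to\cV(\vartheta'B_1)$ is a product of $k$ restriction maps between concentric balls with equally spaced radii. By Caccioppoli's inequality, each factor is bounded into $H^1$ of the smaller ball. Its $i$-th singular value is therefore at most $C_ki^{-1/d}$. The singular values $s_i$ of the product then satisfy $s_{ki}\le(C_ki^{-1/d})^k$. As $k$ is arbitrary, $s_i\le C_\beta i^{-\beta}$ for every $\beta$.

Let the $\omega_i$ be the right singular vectors with $s_i>0$. Then $w-\sum_i\langle w,\omega_i\rangle\omega_i$ vanishes on $\vartheta'B_1$. Applying~\eqref{EQ:Local Bound} on $\vartheta'B_1$ gives $|\omega_i|\le Cs_i$ on $\vartheta B_1$, so the series converges uniformly there.
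\end{proof}

\begin{theorem}\label{THM:Structure}
Let $s\ge0$ and $\alpha=s+2-d/2>0$. Then $\Lambda:H^s(\Omega)\to C(\partial\Omega)$ has an expansion of type $(\alpha,D)$.
\end{theorem}
\begin{proof}
Since $\alpha>0$, there is a finite $p\ge2$ with $p>d/2$ such that $H^s$ embeds in $L^p$. We identify $f$ with its extension of least $H^s(\bbR^d)$ norm, which depends linearly on $f$, and write $\|f\|$ for that norm. Then $\Lambda f$ is the trace of $T_\Phi(1_\Omega f)$.

Let $I$ be a dyadic cube of side $2^{-j}$ that meets $\partial\Omega$, and let $I'$ be its parent. Let $B_I$ be the ball concentric with $I$ of radius $2\sqrt d\,2^{-j}$. Then $I\subset\frac12B_I$ and $B_I\subset B_{I'}$. Fix $j_0$ so that $B_I\subset B$ whenever $j\ge j_0$. For these cubes, let $\pi_I$ be the projection in~\eqref{EQ:BH} on $B_I$, and define
\[
 z_I:=T_{B_I}\bigl(1_\Omega(f-\pi_If)\bigr).
\]
By~\eqref{EQ:Global Bound} and~\eqref{EQ:BH},
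\begin{equation}\label{EQ:z Bound}
 \|z_I\|_{L^\infty(B_I)}\le C2^{-j\alpha}\|f\| .
\end{equation}
On $B_I$ we set
\[
 \begin{aligned}
 g_I&:=T_\Phi(1_\Omega f)-z_I,& q_I&:=\pi_If &&\text{if }j=j_0,\\
 g_I&:=z_{I'}-z_I,& q_I&:=\pi_If-\pi_{I'}f &&\text{if }j>j_0 .
 \end{aligned}
\]
All these functions are continuous in $B_I$. For $x\in\partial\Omega$, let $I_j(x)$ be the cube of side $2^{-j}$ containing $x$. By~\eqref{EQ:z Bound}, we have the telescoping identity
\begin{equation}\label{EQ:Telescope}
 (\Lambda f)(x)=\sum_{j\ge j_0}g_{I_j(x)}(x).
\end{equation}

In both cases $\cL g_I=1_\Omega q_I$ in $B_I$, so the source of $g_I$ lies in a space of fixed dimension. By~\eqref{EQ:BH} and the equivalence of norms on polynomials,
\[
 \|q_I\|_{L^\infty(B_I)}\le C2^{jd/p}\|q_I\|_{L^p(B_I)}\le C2^{-j(s-d/2)}\|f\| .
\]
Write $q_I=\sum_{l=1}^{l_0}\varphi_{I,l}(f)\,m_{I,l}$, where the $m_{I,l}$ are the monomials rescaled to $B_I$ and $l_0$ depends only on $d$ and $s$. The last display and~\eqref{EQ:Global Bound} give
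\[
 |\varphi_{I,l}(f)|\le C2^{-j(s-d/2)}\|f\|,\qquad
 \|T_{B_I}(1_\Omega m_{I,l})\|_{L^\infty(B_I)}\le C2^{-2j}.
\]
The function $y_I:=g_I-T_{B_I}(1_\Omega q_I)$ lies in $\cV(B_I)$ and depends linearly on $f$. By these bounds and~\eqref{EQ:z Bound}, its norm is at most $C2^{-j\alpha}\|f\|$. For $j=j_0$ we also use (A-ii) here. Lemma~\ref{LEM:Compression} with $\vartheta=1/2$ now yields, for $x\in I$,
\[
 g_I(x)=\sum_{l=1}^{l_0}\varphi_{I,l}(f)\,T_{B_I}(1_\Omega m_{I,l})(x)
 +\sum_i\langle y_I,\omega_{I,i}\rangle\,\omega_{I,i}(x).
\]
Number these terms consecutively. After normalization, the $i$-th term has the form $\lambda_{j,i}(x)\langle f,v_{I,i}\rangle$, where $\|v_{I,i}\|\le1$, the vector $v_{I,i}$ does not depend on $x\in I$, and $|\lambda_{j,i}(x)|\le C_\beta2^{-j\alpha}i^{-\beta}$. Missing terms, including those with $j<j_0$, are taken to be zero. Let $\cD_{j,i}$ consist of the $v_{I,i}$ with $I$ of side $2^{-j}$. By (A-iii) it has at most $C2^{jD}$ elements, so~\eqref{EQ:Telescope} is the required expansion.
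\end{proof}

\subsection{Improved rates}

We can now prove the main result.

\begin{theorem}[Sobolev regime]\label{THM:Main}
Assume {\rm(A-i)--(A-iii)}, and let $s>d/2$ and $N\ge64$. Let $\wh T_N$ be given by~\eqref{EQ:Data}--\eqref{EQ:Surrogate} with $\cH=H^s(\Omega)$ and $Q=T_\Phi$. With probability at least $1-2e^{-N/64}$,
\begin{equation}\label{EQ:Main}
 \sup_{\|f\|_{H^s(\Omega)}\le R}\|Tf-\wh T_Nf\|_{L^\infty(\Omega)}
 \le CR\,N^{-\frac{s+2-d/2}{D}-\frac12}+2R\delta ,
\end{equation}
where $C$ is independent of $N$, $R$ and $\delta$. On a Lipschitz domain the first term is $CR\,N^{-(s+3/2)/(d-1)}$.
\end{theorem}
\begin{proof}
Theorem~\ref{THM:Structure} and Proposition~\ref{PROP:Entropy}(i) give $\eps_n(\cK)\le Cn^{-r}$, with $r$ as in~\eqref{EQ:Exponents}. Apply Proposition~\ref{PROP:General} with $V=\{0\}$. Since $r>1/2$, we have $\cE_N\le C\sum_k2^{k/2}(2^kn)^{-r}\le CN^{-r}$.
\end{proof}

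\begin{remark}\label{REM:Variants}
The theorem adapts to other forms of the data.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Training sources in $H^s(\Omega)$.} The fields~\eqref{EQ:Data} are rougher than the test sources, but they may be truncated. Let $\Pi$ project onto so many $e_k$ that $\|\Lambda(\Id-\Pi)\|\le N^{-r}$, which is possible because $\cK$ is compact. The set associated with $\Lambda\Pi$ is $\Pi\cK$, whose entropy numbers are at most those of $\cK$. The first claim of Proposition~\ref{PROP:General}, applied to $\Lambda\Pi$, and~\eqref{EQ:Error Identity} then give~\eqref{EQ:Main} for the truncated sources. This version needs no reproducing kernel, and holds for all $s\ge0$ with $s>d/2-2$.

\item \emph{Random noise.} Suppose that the $\eta_\ell$ are independent copies of a centered Gaussian field, independent of the sources. Given the sources and $f$, the last sum in~\eqref{EQ:Error Identity} has the law of $|\bc|\eta_1$. Its expected norm is at most $2RN^{-1/2}\,\mathbb E\|\eta_1\|_{L^\infty(\Omega)}$.

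\item \emph{A finite fit.} By~\eqref{EQ:Local Bound}, replacing $\partial\Omega$ in~\eqref{EQ:Fit} by a finite subset of fill distance $h$ adds at most $CRh^\zeta(1+\max_\ell\|f_\ell\|_{L^p})$ to the error bound. The fit is then a second-order cone program. The extra points require evaluations of $T_\Phi$, but no further training pairs.

\item \emph{Solutions observed at nodes.} Let $\Omega$ be Lipschitz. Suppose, as in~\cite[Corollary~4.7(i)]{CDRZ}, that $\|Wf\|_{\cH_Y}\le M$ in an RKHS $\cH_Y\hookrightarrow H^t(\Omega)$ with $t\ge s+2$, and that the $u_\ell$ are observed only on a finite set $Y$ of small fill distance $h_Y$. We then know $Wf$ on $Y$ up to the right-hand side $\eps$ of~\eqref{EQ:Main}. Among kernel expansions on $Y$ of norm at most $M$, choose one closest to these values in the maximum norm. The interpolant of $Wf$ is a competitor, so the chosen function is within $2\eps$ of $Wf$ on $Y$. The sampling inequality $\|g\|_{L^\infty}\le C(h_Y^{t-d/2}\|g\|_{H^t}+\max_Y|g|)$ of~\cite{WeRi} bounds the total error by $C(\eps+Mh_Y^{t-d/2})$. The output term is thus that of~\cite{CDRZ}, and the input term keeps its gain.
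\end{enumerate}
\end{remark}

The expansion also settles the question of corners for the linear input projection of~\cite{CDRZ}. That projection is interpolation with the boundary kernel $K_\partial(x,x')=\langle k_x,k_{x'}\rangle$.

\begin{corollary}\label{COR:Linear}
Let $s\ge0$ and $\alpha>0$. Choose $x_1,\dots,x_N\in\partial\Omega$ successively as maximizers of the power function of $K_\partial$, and take the noiseless training sources $f_\ell=k_{x_\ell}$. If $\bc$ in~\eqref{EQ:Surrogate} is chosen so that $\sum_\ell c_\ell K_\partial(\cdot,x_\ell)$ interpolates $\Lambda f$ at the nodes, then
\[
 \|Tf-\wh T_Nf\|_{L^\infty(\Omega)}\le CN^{-\alpha/D}\|f\|_{H^s(\Omega)} .
\]
\end{corollary}
\begin{proof}
The power function at $x$ is the distance from $k_x$ to the span of the $k_{x_\ell}$ already chosen. The selection is therefore the greedy algorithm for the compact set $\{k_x\}$, as observed in~\cite{SaHa}. In a Hilbert space, if the Kolmogorov widths of a compact set are $O(n^{-a})$, then so are the greedy errors~\cite[Corollary~3.3(ii)]{DePeWo}. By Theorem~\ref{THM:Structure} and Proposition~\ref{PROP:Entropy}(ii), the power function is at most $CN^{-\alpha/D}$. Since $h_\ell=K_\partial(\cdot,x_\ell)$, the claim follows from~\eqref{EQ:Residual Bound} and~\eqref{EQ:Error Identity}.
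\end{proof}

For analytic sources we take the potential over $B$ rather than over $\Omega$, so that corners of $\Omega$ create no singularities in the trace. The next result applies to analytic boundaries and to polyhedra, for instance with a Gaussian kernel $K$. It makes no assumption on an output space.

\begin{theorem}[Analytic regime]\label{THM:Analytic}
Let $\Omega'=B$ and $Q=T_\Phi$. Assume that $\gamma$, $\sigma$ and all elements of $\cH$ are real-analytic in $B$. Assume also that $\partial\Omega$ is covered by the images of finitely many real-analytic maps $\psi_k:[-1,1]^{d-1}\to B$. Then there are $C,c>0$ such that for $N\ge64$, with probability at least $1-2e^{-N/64}$,
\[
 \sup_{\|f\|_\cH\le R}\|Tf-\wh T_Nf\|_{L^\infty(\Omega)}\le CR\exp\bigl(-cN^{1/(d-1)}\bigr)+2R\delta .
\]
\end{theorem}
\begin{proof}
By interior analytic regularity~\cite{Morrey}, each $g_k:=(T_\Phi f)\circ\psi_k$ is real-analytic on the closed cube. For $A\in\mathbb N$, consider the set of $f\in\cH$ such that $|\partial^\nu g_k|\le A^{|\nu|+1}\nu!$ on the cube for all $k$ and all multi-indices $\nu$. It is convex and symmetric. It is also closed, because each $f\mapsto\partial^\nu g_k(x)$ is a pointwise limit of bounded functionals (difference quotients), and hence bounded. These sets exhaust $\cH$, so by Baire's theorem one of them contains a ball about the origin.

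Consequently the $g_k$ extend holomorphically to a fixed complex neighborhood of the cube, with bound $C\|f\|_\cH$. Truncating their tensor Chebyshev series at degree $q$ leaves an error of at most $Ce^{-cq}\|f\|_\cH$. If $f$ is orthogonal to the representers of the $O(q^{d-1})$ retained coefficients, then $\|\Lambda f\|_{C(\partial\Omega)}\le Ce^{-cq}\|f\|_\cH$. So for each $m$ there is a space $V_m$ of dimension at most $m$ such that $\cK$ lies within $\rho_m:=C\exp(-cm^{1/(d-1)})$ of $V_m$.

A volumetric covering in $V_{\lfloor\sqrt m\rfloor}$ gives $\eps_m(\cK)\le\rho_{\lfloor\sqrt m\rfloor}+C2^{-\sqrt m}\le Cm^{-2}$. Take $V=V_n$ in Proposition~\ref{PROP:General}. Then $\eps_m(\cK')\le\min\{\rho_n,Cm^{-2}\}\le C\rho_n^{1/2}m^{-1}$, and hence $\cE_N\le C\rho_n^{1/2}$.
\end{proof}

\subsection{Optimality of the rates}

The lower bounds hold for each fixed $\cL$ and $\Omega$. They rest on the following lemma, which prescribes the trace at many points by a source of controlled norm.

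\begin{lemma}\label{LEM:Control}
Assume {\rm(A-iv)}, $s\ge0$ and $\alpha>0$. For all large $M$ there are points $x_1,\dots,x_M\in\partial\Omega$ and a linear map $U:\bbR^M\to C_c^\infty(\Omega)$ such that
\[
 (T_BU\by)(x_i)=y_i\quad(1\le i\le M),\qquad \|U\by\|_{H^s(\Omega)}\le CM^{\alpha/D}|\by| .
\]
\end{lemma}
\begin{proof}
Let $\rho=(c_0/M)^{1/D}$. For large $M$, (A-iv) provides disjoint balls $B_i=B(x_i,\rho)\subset B$ with $x_i\in\partial\Omega$, $1\le i\le M$. Let $\kappa\in(0,1/4)$ be a parameter. Until it is fixed, constants do not depend on it. Translate and dilate a fixed nonnegative bump function to obtain $b_i\in C_c^\infty(\Omega\cap B(x_i,\kappa\rho))$ of width comparable to $\kappa\rho$, with $\int b_i=1$ and $b_i\le C(\kappa\rho)^{-d}$. Let $z_i=T_{B_i}b_i\ge0$, extended by zero. Write $a(u,v)=\int_B(\gamma\nabla u\cdot\nabla v+\sigma uv)\,dx$.

We first show that $z_i(x_i)$ is large. Points have zero capacity when $d\ge2$. Hence there are functions in $H_0^1(B(0,1))$ that equal $1$ on $B(0,\kappa)$ and whose squared $H^1$ norms $\omega(\kappa)$ tend to $0$ with $\kappa$. Rescaling to $B_i$ gives $\chi_i$ with $a(\chi_i,\chi_i)\le C\omega(\kappa)\rho^{d-2}$. Since $a(z_i,\chi_i)=\int b_i\chi_i=1$, the Cauchy--Schwarz inequality gives $a(z_i,z_i)\ge1/a(\chi_i,\chi_i)$. By~\eqref{EQ:Harnack} on $B(x_i,\kappa\rho)$,
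\begin{equation}\label{EQ:Diagonal}
 z_i(x_i)\ge c\int z_ib_i\,dx=c\,a(z_i,z_i)\ge\frac{c_1}{\omega(\kappa)}\,\rho^{2-d}.
\end{equation}

Next we control the interactions. For $\bc\in\bbR^M$, let $b=\sum_it_ib_i$, where $\bc=(t_1,\dots,t_M)$, and let $v=T_Bb-\sum_it_iz_i\in H_0^1(B)$. Then $\cL v=0$ in each $B_i$. It follows that $a(z_i,v)=0$, and so
\[
 \int bv\,dx=a(T_Bb,v)=a(v,v).
\]
If $\bar v_i$ is the mean of $v$ on $B_i$, then $\cL(v-\bar v_i)=-\sigma\bar v_i$ there. By~\eqref{EQ:Local Bound} and Poincar\'e's inequality,
\[
 \Bigl|v(x_i)-\int b_iv\,dx\Bigr|\le2\|v-\bar v_i\|_{L^\infty(\frac12B_i)}\le C\rho^{1-d/2}\|v\|_{H^1(B_i)} .
\]
The balls are disjoint and $a$ is coercive on $H_0^1(B)$. Therefore
\[
 \sum_it_iv(x_i)\ge a(v,v)-C_1\rho^{1-d/2}|\bc|\,a(v,v)^{1/2}\ge-\tfrac14C_1^2\rho^{2-d}|\bc|^2 .
\]
Now fix $\kappa$ so small that $c_1/\omega(\kappa)\ge1+C_1^2/4$. With~\eqref{EQ:Diagonal} we obtain
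\[
 \sum_it_i(T_Bb)(x_i)=\sum_it_i^2z_i(x_i)+\sum_it_iv(x_i)\ge\rho^{2-d}|\bc|^2 .
\]
Thus the matrix $\mathbf A=((T_Bb_k)(x_i))_{i,k}$ is invertible, with $\|\mathbf A^{-1}\|\le\rho^{d-2}$.

Finally, $\|b\|_{H^s(\bbR^d)}\le C_\kappa\rho^{-s-d/2}|\bc|$. For integer $s$ this follows from the disjoint supports, and for other $s$ by interpolation. The map $U\by=\sum_k(\mathbf A^{-1}\by)_kb_k$ therefore has norm at most $C\rho^{d-2-s-d/2}=C\rho^{-\alpha}$.
\end{proof}

\begin{theorem}\label{THM:Lower}
Assume {\rm(A-i)--(A-iv)}, $s\ge0$ and $\alpha>0$. For an arbitrary map $\wh W$ from the unit ball of $H^s(\Omega)$ to $L^\infty(\Omega)$, let
\[
 \operatorname{err}(\wh W):=\sup_{\|f\|_{H^s(\Omega)}\le1}\bigl\|Tf-\bigl(T_\Phi f-\wh W(f)\bigr)\bigr\|_{L^\infty(\Omega)} .
\]
There are $c>0$ and $N_0$, independent of $\wh W$, such that the following hold for $N\ge N_0$.
\begin{enumerate}[label=(\roman*)]
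\item If the values of $\wh W$ lie in a space of dimension $N$, then $\operatorname{err}(\wh W)\ge cN^{-\alpha/D-1/2}$.
\item If $\wh W(f)$ depends on $f$ only through $N$ fixed linear functionals, then $\operatorname{err}(\wh W)\ge cN^{-\alpha/D}$. This includes every linear $\wh W$ of rank at most $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{LEM:Control} with $M=4N$. By the Hahn--Banach theorem, evaluation at $x_1,\dots,x_M$ extends from $C(\overline\Omega)$ to a map $\cR:L^\infty(\Omega)\to\ell_\infty^M$ of norm one. Under (A-iv), the complement of $\Omega$ has positive density at every boundary point. Hence $Tf$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$~\cite[Section~8.10]{GiTr}, so $\cR Wf=((T_\Phi f)(x_i))_i$.

The function $(T_\Phi-T_B)f$ lies in $\cV(B)$, with norm at most $C\|f\|_{H^s}$. Apply Lemma~\ref{LEM:Compression} with $\vartheta B\supset\overline\Omega$, and split the series after $N$ terms. The values of this function at the $x_i$ then take the form $Ff+Ef$. Here $F$ is linear of rank at most $N$, and $E:H^s(\Omega)\to\ell_\infty^M$ has norm at most $C_\beta N^{-\beta}$ for every $\beta$. For a unit vector $\by$, the source $f=U\by/\|U\|$ lies in the unit ball of $H^s(\Omega)$ and satisfies
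\begin{equation}\label{EQ:Factor}
 \cR Wf=\|U\|^{-1}\by+Ff+Ef,\qquad \|U\|^{-1}\ge cN^{-\alpha/D}.
\end{equation}

(i) The values of $\cR\wh W$ and of $F$ span a space of dimension at most $2N<M$. Choose $\by$ orthogonal to it. Taking the inner product of~\eqref{EQ:Factor} with $\by$ gives
\[
 \|U\|^{-1}=\by\cdot\bigl(\cR(Wf-\wh W(f))-Ef\bigr)\le\sqrt M\,\bigl(\operatorname{err}(\wh W)+\|E\|\bigr).
\]
The claim follows on taking $\beta$ large.

(ii) Let $Z$ be the space of all $\by$ such that $F$ and the $N$ functionals vanish on $U\by$. Then $\dim Z\ge M/2$, so the orthogonal projector onto $Z$ has a diagonal entry of size at least $1/2$. Normalizing the corresponding column gives a unit vector $\by\in Z$ with $\|\by\|_{\ell_\infty}\ge2^{-1/2}$. Since $\wh W(f)=\wh W(-f)$, it follows from~\eqref{EQ:Factor} that
\[
 \operatorname{err}(\wh W)\ge\|Wf\|_{L^\infty(\Omega)}\ge2^{-1/2}\|U\|^{-1}-\|E\| .
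\]
We again take $\beta$ large.
\end{proof}

Part (i) matches Theorem~\ref{THM:Main}, and part (ii) matches Corollary~\ref{COR:Linear}. In particular, no choice of kernels, nodes or output space brings the linear surrogate of~\cite[Corollary~4.7]{CDRZ} to the rate~\eqref{EQ:New Rate}.

\section{Computable decomposition at the same rate}
\label{SEC:Computable}

For variable coefficients, $T_\Phi$ is usually not explicit. We now use the Levi parametrix of~\cite[Section~5]{CDRZ} instead.

Let $\Omega'$ be a smooth domain with $\Omega\subset\Omega'\subset B$. Let $\gamma$ be scalar, and let $\gamma,\sigma\in C^\infty(\overline{\Omega'})$. If $\partial\Omega$ is smooth we may take $\Omega'=\Omega$, which is the construction of~\cite{CDRZ}. Otherwise, a source in $H^s(\Omega)$ is first extended to $\Omega'$. With $\Phi_0$ the fundamental solution of $-\Delta$, define on $\Omega'$
\[
 Q_0f:=\Phi_0*(1_{\Omega'}f/\gamma),\qquad
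 \cF_0f:=-\nabla\gamma\cdot\nabla Q_0f+\sigma Q_0f,\qquad
 Q_m:=Q_0\sum_{j=0}^m(-\cF_0)^j .
\]
Then $\cL Q_0=\Id+\cF_0$, so the defect of $Q_m$ is $\cF_m=(-1)^m\cF_0^{m+1}$. On a smooth domain, the Newtonian potential maps $L^p$ to $W^{2,p}$, and $H^t$ to $H^{t+2}$ for $t\ge0$~\cite{GiTr,McLean}. The first property, with $p>d$, shows that $Q_m$ is a known part in the sense of Section~\ref{SUBSEC:Setup}. The second shows, as in~\cite[Corollary~5.4]{CDRZ}, that the maps
\begin{equation}\label{EQ:Mapping}
 Q_m:H^s(\Omega')\to H^{s+2}(\Omega'),\qquad \cF_m:H^s(\Omega')\to H^{s+m+1}(\Omega')
\end{equation}
are bounded. The fit~\eqref{EQ:Fit} matches the trace and the defect with the same coefficients. The training correctors therefore need not be separated into harmonic and defect parts.

\begin{theorem}\label{THM:Parametrix}
Let $s>d/2$, $m\ge0$, $\cH=H^s(\Omega')$ and $Q=Q_m$. For $N\ge64$, with probability at least $1-2e^{-N/64}$,
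\[
 \sup_{\|f\|_{H^s(\Omega')}\le R}\|Tf-\wh T_Nf\|_{L^\infty(\Omega)}
 \le C_mR\,\bigl(N^{-r}+N^{-(s+m+1)/d}\bigr)+2R\delta .
\]
If $\Omega$ is Lipschitz, every fixed order $m\ge r+1/2$ gives the rate $N^{-(s+3/2)/(d-1)}$.
\end{theorem}
\begin{proof}
Let $t>d/2$, and let $S_0\subset\overline{\Omega'}$ be a compact set that meets $O(2^{jb})$ dyadic cubes of side $2^{-j}$. We claim that the restriction $H^t(\Omega')\to C(S_0)$ has an expansion of type $(t-d/2,b)$. Extend $g\in H^t(\Omega')$ to $\bbR^d$ with least norm. Define $I_j(x)$, $B_I$ and $\pi_I$ as in the proof of Theorem~\ref{THM:Structure}, with degree $\lfloor t\rfloor$. By~\eqref{EQ:BH} with $p=\infty$,
\[
 g(x)=(\pi_{I_0(x)}g)(x)+\sum_{j\ge1}\bigl(\pi_{I_j(x)}g-\pi_{I_{j-1}(x)}g\bigr)(x),
\]
and the $j$-th polynomial is bounded on $B_{I_j(x)}$ by $C2^{-j(t-d/2)}\|g\|_{H^t}$. Expanding it in rescaled monomials proves the claim.

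The type of an expansion is unchanged by composition on the right with a bounded operator. By~\eqref{EQ:Mapping}, the boundary component of $\Lambda$ has type $(\alpha,D)$, and the defect component has type $(s+m+1-d/2,d)$. The set $\cK$ lies in the sum of the two corresponding hulls. Proposition~\ref{PROP:Entropy}(i) thus gives
\[
 \eps_n(\cK)\le C\bigl(n^{-r}+n^{-(s+m+1)/d}\bigr).
\]
Both exponents exceed $1/2$, so Proposition~\ref{PROP:General} with $V=\{0\}$ proves the estimate. If $D=d-1$, then $dr=r+s+3/2$, and $(s+m+1)/d\ge r$ is equivalent to $m\ge r+1/2$.
\end{proof}

Table~\ref{TAB:Rates} compares the bounds. For example, when $d=3$ and $s=2$, the rate for the exact decomposition improves from $N^{-5/4}$ to $N^{-7/4}$. For the parametrix of order $3$, it improves from $N^{-1/6}$ to $N^{-7/4}$.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.4}
\resizebox{\textwidth}{!}{%
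\begin{tabular}{lcc}
\hline
 & \textbf{Chen--Du--Ren--Zhou~\cite{CDRZ}} & \textbf{This work} ($D=d-1$)\\
\hline
Exact decomposition: coefficients & analytic, scalar & bounded measurable, matrix-valued\\
Exact decomposition: boundary & analytic & Lipschitz\\
Exact decomposition: rate & $N^{-(s+2-d/2)/(d-1)}$ & $N^{-(s+3/2)/(d-1)}$, optimal\\
Parametrix of order $m$ & $N^{-(s-d/2)/d}$ for every $m$ & $N^{-(s+3/2)/(d-1)}$ for $m\ge r+1/2$\\
Analytic regime & exponential output term, conditional & total error $\exp(-cN^{1/(d-1)})$\\
Noise of level $\delta$ & not analyzed & adds $2R\delta$\\
\hline
\end{tabular}}
\caption{Uniform error bounds in terms of the number $N$ of training pairs. The algebraic entries for~\cite{CDRZ} are its input terms. For the output term, see Remark~\ref{REM:Variants}(d).}
\label{TAB:Rates}
\end{table}

\section{Conclusion}
\label{SEC:Concl}

We have determined how well an $N$-dimensional corrector can perform in the decomposition $T=T_\Phi-W$. Under (A-i)--(A-iv), the best uniform error on the unit ball of $H^s(\Omega)$ is of order $N^{-\alpha/D}$ for linear correctors and $N^{-\alpha/D-1/2}$ for general ones, where $\alpha=s+2-d/2$. Neither order depends on the regularity of the coefficients, and the boundary enters only through its dimension. The faster rate is attained stably from $N$ random training pairs, at the price of one convex fit for each new source.

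The lower bounds concern the dimension of the corrector in this decomposition. They are not sample-complexity bounds for arbitrary algorithms, and they do not apply to the multiscale schemes of~\cite{BoHaTo,ScOw}. We have also not shown that the dependence on random noise in Remark~\ref{REM:Variants}(b) is optimal. Finally, the argument uses the maximum principle and scalar De Giorgi--Nash--Moser theory, so elliptic systems would need different tools.

\end{document}
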